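# Generic Homological Nondegeneracy of Isolated Critical Points of Fréchet Regular Lipschitz Functions of Class (S)₊

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality defined by a locally Lipschitz function $f$, a linear perturbation $p$, and an open or closed convex subset of a separable reflexive Banach space. Clarke's subdifferential of $f$ is assumed to be locally of class $(S)_+$ and to consist of Fréchet subgradients. This covers all $C^1$ functions in finite dimensions and subcritical $q$-Laplace functionals, $1<q<\infty$. We prove that, for a residual set of $p$, every isolated solution has the integral critical groups of a nondegenerate critical point. No second derivative is required. As an application, an isolated solution of homological multiplicity $n$ splits into at least $n$ distinct solutions for an open dense set of nearby $p$. Suppose further that the set is invex and the subdifferential is strictly invariant monotone with respect to one skew map, and that $f$ is $C^1$ or the space is finite dimensional. Then no $p$ is exceptional, and all solutions have the same index.

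**Mathematics Subject Classifications.** 49J52, 49J40, 58E05, 47H05, 35J92

**Key words:** Clarke's subdifferential, critical groups, generic nondegeneracy, invariant monotone map, Morse inequalities, variational inequality

## 1. Introduction

Generalized monotonicity of a subdifferential is used both to recover the shape of a function and to control the solutions of the associated variational inequality. Yang et al. (2003) related invariant monotonicity of gradients to invexity. Jabarootian and Zafarani (2006) carried this over to Clarke's subdifferential in Banach spaces. They also derived uniqueness of solutions from strict invariant pseudomonotonicity with respect to a skew map $\eta$. When $\eta$ is skew, strict invariant monotonicity survives the addition of a linear functional, so it gives uniqueness for all linear perturbations at once. This suggests asking what such uniqueness says about the function. We show that even a local and dense form of it forces a solution to have the homology of a Morse critical point. A Baire argument then removes the uniqueness hypothesis.

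The resulting theorem fills a gap in Morse theory. The Morse inequalities count critical points with multiplicities given by their critical groups. To count distinct points, one has to know that the multiplicities are one. For a $C^2$ function in finite dimensions this holds after a generic linear perturbation, by Sard's theorem applied to the gradient. Smale (1965) and Marino and Prodi (1975) extended the method to functionals with Fredholm second derivative. It does not apply when the second derivative is missing, nor to the usual functionals on $W^{1,q}_0$ with $q\ne2$. For a class of quasilinear functionals with $q>2$, Cingolani and Vannella (2003, 2007) introduced a weaker notion of nondegeneracy and obtained perturbation theorems; see also Cingolani et al. (2015) and Asselle et al. (2025). These works rely on second-order information. In nonsmooth optimization, Drusvyatskiy et al. (2016) proved generic regularity under linear perturbations for semialgebraic functions. We know of no earlier generic nondegeneracy theorem for arbitrary $C^1$ functions, even in finite dimensions.

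We work on an open or closed convex subset of a separable reflexive space. The function is locally Lipschitz, and its subdifferential is locally of class $(S)_+$ and consists of Fréchet subgradients. Our main result, Theorem 3.2, says that after a generic linear perturbation every isolated critical point has critical groups $\mathbb Z$ in one degree and zero in all others. Examples show that neither assumption on the subdifferential can be omitted. Nondegeneracy is meant in this homological sense, and we do not claim that critical points are generically isolated. This does not affect lower bounds, since a non-isolated solution already gives infinitely many. Section 4 returns to invariant monotonicity, and Section 5 contains the multiplicity theorems.

## 2. Preliminaries

Throughout, $X$ is a real separable reflexive Banach space with dual $X^*$. The set $K\subset X$ is non-empty, convex, and either open or closed. The function $f$ is locally Lipschitz on an open set containing $K$. We write $f^\circ$ for Clarke's directional derivative and $\partial^cf$ for Clarke's subdifferential. From Clarke (1983) we use the mean value theorem, the upper semicontinuity of $f^\circ$, and the formula $f^\circ(x;v)=\max\{\langle\xi,v\rangle:\xi\in\partial^cf(x)\}$.

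For $p\in X^*$ put $f_p=f-\langle p,\cdot\rangle$, and consider the problem
$$(\mathrm{VI})_p\qquad\text{find }x\in K\text{ such that } f^\circ(x;y-x)\geqslant\langle p,y-x\rangle\ \text{ for all }y\in K .$$
Its solution set is denoted by $S(p)$. If $K$ is open, $x\in S(p)$ means $p\in\partial^cf(x)$. The function
$$m_p(x)=\sup\{-f_p^\circ(x;y-x):y\in K,\ \|y-x\|\leqslant1\}$$
is non-negative and lower semicontinuous on $K$. It vanishes exactly on $S(p)$, and $|m_p-m_{p'}|\leqslant\|p-p'\|$.

We denote singular homology by $H_*$, with integer coefficients unless a field $\mathbb F$ is displayed. The symbol $\dim H_*$ means the total dimension over all degrees.

DEFINITION 2.1. Let $z$ be an isolated point of $S(p)$, and let $\Sigma=\{x\in K:f_p(x)\leqslant f_p(z)\}$. The critical groups of $z$ are $C_*(f_p,z)=H_*(\Sigma,\Sigma\setminus\{z\})$. We say that $z$ is:

(1) *essential* if $C_*(f_p,z)\ne0$;

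(2) *nondegenerate of index $k$* if $C_k(f_p,z)\cong\mathbb Z$ and $C_j(f_p,z)=0$ for $j\neq k$;

(3) *firm* if $f_p(y)\geqslant f_p(z)-o(\|y-z\|)$ as $y\to z$ in $K$.

We shall use two assumptions. The first is the local form of the generalized monotonicity condition $(S)_+$; see Browder (1983).

ASSUMPTION S. *Every point of $K$ is the center of a closed ball $B$ with the following property. If $x_j\in K\cap B$, $x_j\rightharpoonup x$, $\xi_j\in\partial^cf(x_j)$ and $\limsup\langle\xi_j,x_j-x\rangle\leqslant0$, then $x_j\to x$.*

ASSUMPTION R. *For all $x\in K$ and $\xi\in\partial^cf(x)$, we have $f(y)\geqslant f(x)+\langle\xi,y-x\rangle-o(\|y-x\|)$ as $y\to x$.*

REMARK 2.1. Assumption S is automatic in finite dimensions. Assumption R holds for the sum of a $C^1$ function and a continuous convex function. If $z\in S(p)$, the minimax theorem gives one $\xi\in\partial^cf(z)$ with $\langle\xi-p,y-z\rangle\geqslant0$ for all $y\in K$. Hence under Assumption R every isolated solution is firm.

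By shrinking the ball in Assumption S, we may suppose that its diameter is at most one, that $K\cap B$ is closed, and that $f$ is Lipschitz near $B$. We then call $K\cap B$ a *patch*. For $C^1$ functions, part (2) of the next lemma appears in Cingolani and Degiovanni (2009).

LEMMA 2.1. *Let $(x_j)$ be a sequence in a patch.*

(1) *If $m_p(x_j)\to0$, then a subsequence converges to a point of $S(p)$.*

(2) *If $x_j\rightharpoonup x$ and $\limsup f(x_j)\leqslant f(x)$, then $x_j\to x$.*

*Proof.* (1) We may assume that $x_j\rightharpoonup x$, and then $x$ belongs to the patch. There are $\xi_j\in\partial^cf(x_j)$ with $\langle\xi_j-p,x-x_j\rangle\geqslant-m_p(x_j)$. Assumption S gives $x_j\to x$, and so $m_p(x)=0$.

(2) Suppose that, along a subsequence, $y_j=x_j-x$ is bounded away from zero. If $0<\delta\leqslant t_j\leqslant1$ and $\xi_j\in\partial^cf(x+t_jy_j)$, Assumption S forces $\liminf\langle\xi_j,y_j\rangle>0$. By the mean value theorem, for $0<\delta<1/2$,
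$$\gamma:=\liminf\,[f(x+y_j)-f(x+\tfrac12y_j)]>0,\qquad \liminf\,[f(x+\tfrac12y_j)-f(x+\delta y_j)]\geqslant0 .$$
Also $f(x+\delta y_j)\to f(x)$ as $\delta\to0$, uniformly in $j$. Hence $\liminf f(x_j)\geqslant f(x)+\gamma$, a contradiction. □

For $N\subset K$ we write $N(p,t)=\{x\in N:f_p(x)<t\}$.

DEFINITION 2.2. Let $U$ be relatively open in $K$, let $h$ be locally Lipschitz near $U$, and let $N=\{x\in U:h(x)\leqslant0\}$. We call $N$ *admissible for $p$ on $[a,b]$* if the set $A=\{x\in N:a\leqslant f_p(x)\leqslant b\}$ has these properties:

(i) $A$ is closed in $X$;

(ii) every sequence in $A$ along which $m_p\to0$ has a convergent subsequence;

(iii) there is $r>0$ such that, for each $x\in A$ with $h(x)=0$, some $y\in K$ satisfies $\|y-x\|\leqslant1$, $f_p^\circ(x;y-x)<-r$ and $h^\circ(x;y-x)<0$.

The following lemma adapts the standard deformation argument of Morse theory; compare Chang (1993).

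LEMMA 2.2. *Let $N$ be admissible for $p$ on $[a,b]$. Suppose that $Z=A\cap S(p)$ is finite and that $a<f_p<b$ on $Z$. Then:*

(1) *for every field $\mathbb F$, $\ \dim H_*(N(p,b),N(p,a);\mathbb F)\leqslant\sum_{z\in Z}\dim C_*(f_p,z;\mathbb F)$;*

(2) *if at most one point of $Z$ is essential, then*
$$H_*(N(p,b),N(p,a))\cong\bigoplus_{z\in Z}C_*(f_p,z).\tag{2.1}$$

*Proof.* It suffices to prove (2.1), with any coefficients and any number of essential points, when $f_p$ equals a constant $c\in(a,b)$ on $Z$. Both assertions then follow by cutting $[a,b]$ between the critical levels and using exact sequences of triples.

For $x\in A\setminus Z$ put $\mu(x)=\frac12\min\{r,m_p(x)\}$. Choose $y_x\in K$ with $\|y_x-x\|\leqslant1$ and $f_p^\circ(x;y_x-x)<-\mu(x)$, using (iii) when $h(x)=0$. There is a relatively open ball $U_x\subset U$ about $x$, of radius at most $\frac12\min\{1,\operatorname{dist}(x,Z)\}$, whose points $x'$ satisfy
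$$f_p^\circ(x';y_x-x')<-\mu(x),\qquad\text{and}\qquad h(x')<0\ \text{ or }\ h^\circ(x';y_x-x')<0 .$$
Glue the fields $x'\mapsto y_x-x'$ on $U_x$ and the zero field on $U\setminus A$ by a locally Lipschitz partition of unity. This gives a locally Lipschitz field $v$ on $U\setminus Z$ with $\|v\|\leqslant2$ and $x+v(x)\in K$. It therefore generates a local semiflow in $U\setminus Z$.

Along the semiflow $f_p$ does not increase. The set $N\setminus Z$ is invariant, because $h(x)=0$ implies $v(x)=0$ or $h^\circ(x;v(x))<0$. By (ii), for every $\delta>0$ there is $\kappa(\delta)>0$ such that $f_p$ decreases at rate at least $\kappa(\delta)$ on $\{x\in A:\operatorname{dist}(x,Z)\geqslant\delta\}$. For small $\delta$ this implies:

$(*)$ A trajectory in $N$ which starts within $\delta$ of $z\in Z$, below the level $\min\{b,c+\kappa(\delta)\delta/2\}$, stays within $2\delta$ of $z$ as long as its level is at least $c$.

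By (i) and the rate estimate, a maximal trajectory cannot remain in $A$ at positive distance from $Z$. So a trajectory starting in $N(p,b)$ above the level $c$ either reaches that level or accumulates at a point of $Z$. In the second case it converges to that point, by $(*)$.

For $\tau\in[0,1]$, move each such starting point $x$ along its trajectory, limit included, to the level $(1-\tau)f_p(x)+\tau c$. Keep $N'=\{x\in N:f_p(x)\leqslant c\}$ fixed. Where the image is not in $Z$, this homotopy is continuous by continuous dependence and strict decrease. Where the image is in $Z$, it is continuous by $(*)$. Thus $N'$ is a strong deformation retract of $N(p,b)$.

A trajectory starting in $N'\setminus Z$ reaches $\{f_p\leqslant a\}$ at a finite time which depends continuously on its starting point. Flowing slightly beyond that time moves any compact subset of $N'\setminus Z$ into $N(p,a)$. Hence $H_*(N'\setminus Z,N(p,a))=0$, and the left side of (2.1) is $H_*(N',N'\setminus Z)$. By (iii), $h<0$ on $Z$, so excision gives (2.1). □

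We also need a homological lemma, in the spirit of the microfibration lemma of Weiss (2005). For $B\subset E\times\mathbb R^m$, let $B_w=\{x:(x,w)\in B\}$.

LEMMA 2.3. *Let $E$ be a metric space and let $A\subset B$ be open subsets of $E\times\mathbb R^m$. If $H_*(B_w,A_w)=0$ for all $w$, then $H_*(B,A)=0$.*

*Proof.* By induction it is enough to treat $m=1$. For a compact interval $I$, let $B[I]=\{x:\{x\}\times I\subset B\}$. Let $B^l$ be the union of the sets $B_t\times\{t\}$, $t\in2^{-l}\mathbb Z$, and of the sets $B[I]\times I$, where $I$ runs over the intervals between consecutive points of $2^{-l}\mathbb Z$. Define $A[I]$ and $A^l$ in the same way. The sets $B^l$ increase with $l$ and eventually contain each compact subset of $B$, and likewise for $A$. Hence $H_*(B,A)=\varinjlim H_*(B^l,A^l)$.

Cut $(B^l,A^l)$, with small open overlaps, at an interior point of each $I$. Every piece deformation retracts onto some $(B_t,A_t)$. The Mayer–Vietoris connecting maps therefore give an isomorphism
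$$H_j(B^l,A^l)\cong\bigoplus_IH_{j-1}(B[I],A[I]).$$
These maps do not depend on the cutting points. By naturality, passing to a larger $l$ corresponds to the inclusions $(B[I],A[I])\subset(B[I'],A[I'])$ for $I'\subset I$.

A relative cycle of $(B[I],A[I])$ bounds in $(B_t,A_t)$ for every $t\in I$. Since $I$ and the supports of chains are compact, it bounds in $(B[I'],A[I'])$ for all sufficiently short $I'\subset I$. So every class vanishes in the limit. □

## 3. Uniqueness and Nondegeneracy

This section shows that uniqueness for a dense set of perturbations implies nondegeneracy, and then derives the generic theorem. We begin with a neighborhood of the kind introduced by Gromoll and Meyer (1969). The stability of critical groups which it expresses is well known; see Corvellec and Hantoute (2002).

Let $z$ be an isolated point of $S(p_0)$. After translating and subtracting an affine function, we may assume that
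$$z=0,\qquad p_0=0,\qquad f(0)=0.\tag{3.1}$$

LEMMA 3.1. *Let Assumption S and (3.1) hold, and let $D$ be a neighborhood of $0$ in $K$. There are $\beta,r>0$ and a neighborhood $N\subset D$ of $0$ in $K$, contained in a patch, such that the following hold for $L=N(0,-2\beta)$ and all $\|p\|\leqslant r$:*

(1) *$N$ is admissible for $p$ on every $[a,b]$ with $a\geqslant-4\beta$, and $N=N(p,2\beta)$;*

(2) *$S(p)\cap N$ lies in the interior of $N$ relative to $K$, and $|f_p|<\beta$ on it;*

(3) *$L\subset N(p,-\beta)$ and $H_*(N(p,-\beta),L)=0$;*

(4) *$S(0)\cap N=\{0\}$ and $H_*(N,N(p,-\beta))\cong H_*(N,L)\cong C_*(f,0)$.*

*Proof.* Choose $\rho$ so that $C=\{x\in K:\|x\|\leqslant2\rho\}$ is a patch in $D$ with $C\cap S(0)=\{0\}$. By Lemma 2.1(1), there is $\sigma>0$ such that $m_0>3\sigma$ on $C\cap\{\|x\|\geqslant\rho\}$. Put
$$\beta=\sigma\rho/8,\qquad h(x)=f(x)+\sigma\max\{\|x\|-\rho,0\}-\beta,$$
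$$N=\{x\in K:\|x\|<2\rho,\ h(x)\leqslant0\}.$$
Choose $0<\rho_0<\rho$ with $|f|<\beta/2$ on $K\cap\{\|x\|\leqslant\rho_0\}$. Then choose $0<r\leqslant\sigma$ such that $2\rho r\leqslant\beta/2$ and $m_0>2r$ on $C\cap\{\|x\|\geqslant\rho_0\}$.

Let $\|p\|\leqslant r$. Then $|f_p-f|\leqslant\beta/2$ on $C$, and every point of $S(p)\cap C$ has norm less than $\rho_0$. This gives (2) and $N=N(p,2\beta)$.

If $x\in C$, $\|x\|=2\rho$ and $h(x)\leqslant0$, then $f_p(x)<-4\beta$. Hence condition (i) of Definition 2.2 holds. Condition (ii) follows from Lemma 2.1(1). For (iii), let $h(x)=0$, so that $\|x\|>\rho_0$. If $\|x\|<\rho$, choose $y$ with $f^\circ(x;y-x)<-2r$. Otherwise choose $y$ with $f^\circ(x;y-x)<-3\sigma$. In both cases (iii) holds, and (1) is proved.

Finally, consider the inclusions
$$N(p,-3\beta)\subset L\subset N(p,-\beta)\subset N(0,-\beta/2).$$
By Lemma 2.2, both composites of two consecutive inclusions induce isomorphisms in homology. Hence so does the middle inclusion, which proves (3). Assertion (4) follows from (3) and Lemma 2.2(2) with $p=0$. □

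DEFINITION 3.1. Let $D$ be relatively open in $K$. A functional $p$ is *simple in $D$* if $S(p)\cap D$ is finite and has at most one essential point.

THEOREM 3.1. *Let Assumption S hold, and let $z$ be an isolated firm solution of $(\mathrm{VI})_{p_0}$. Suppose that, for some relatively open neighborhood $D$ of $z$, the functionals which are simple in $D$ are dense in a neighborhood of $p_0$. Then $z$ is nondegenerate.*

*Proof.* Assume (3.1), take $N,L,\beta,r$ from Lemma 3.1, and put $M=H_*(N,L)\cong C_*(f,0)$. After decreasing $r$, the simple functionals are dense in the ball $\|p\|\leqslant r$. We shall compute the homology of certain sets of pairs $(x,p)$ in two ways, by fixing $p$ and by fixing $x$. The comparison will show that the identity of $M$ is a tensor factor of a map of rank one.

*Step 1. An alternative for all perturbations.* For $\|p\|\leqslant r$ and $t>-\beta$, call $(p,t)$
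$$\text{low if }\ H_*(N(p,t),L)=0,\qquad\text{high if }\ H_*(N,N(p,t))=0 .$$
We claim that every pair is low or high. Suppose first that $p$ is simple and $t\notin f_p(S(p)\cap N)$. Then $N$ has no essential solution below the level $t$, or none above it. The claim follows from Lemmas 2.2(2) and 3.1.

For an arbitrary pair, take a strictly increasing sequence $u_i\to t$ with $u_1>-\beta$. Since $N$ is bounded, there are pairs $(p_i,t_i)$ of the kind just treated with
$$N(p,u_i)\subset N(p_i,t_i)\subset N(p,u_{i+1}).$$
One of the two alternatives holds for infinitely many $i$. It passes to $N(p,t)$, because homology commutes with increasing unions of open sets.

Moreover, the set of high pairs is relatively open and is stable under increasing $t$. If $M=0$, the exact sequence of the triple shows that all pairs are high. If $M\ne0$, no pair is both low and high. In this case let $(p,t)$ be high and $N(p,t)\subset N(p',t')$. The isomorphism $H_*(N(p,t),L)\to M$ factors through $H_*(N(p',t'),L)$, so $(p',t')$ is high. Also, some $(p,u)$ with $u<t$ is high, since otherwise $(p,t)$ would be low by passage to the union. These two facts give the assertion.

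*Step 2. A product formula.* Let $W\subset X^*$ be a subspace of finite dimension $m$, and let $Q=\{p\in W:\|p\|\leqslant r\}$. For a continuous convex function $\psi:Q\to(-\beta,\infty)$, define
$$N_\psi=\{x\in N:f_p(x)<\psi(p)\text{ for all }p\in Q\},$$
$$W_\psi=(W\setminus Q)\cup\{p\in Q:(p,\psi(p))\text{ is high}\}.$$
These sets are open in $N$ and $W$, respectively. Consider the following open subsets of $N\times W$:
$$Y_\psi=\{(x,p):p\notin Q\ \text{ or }\ f_p(x)<\psi(p)\},$$
$$Y'_\psi=(N\times W_\psi)\cup(L\times W),\qquad Y''_\psi=(N_\psi\times W)\cup(N\times(W\setminus Q)).$$
We show that each inclusion in
$$Y''_\psi\ \subset\ Y_\psi\ \supset\ Y_\psi\cap Y'_\psi\ \subset\ Y'_\psi\tag{3.2}$$
induces an isomorphism in homology.

The sections of the last three sets over a point $p\in W$ are as follows.

| | $Y_\psi$ | $Y_\psi\cap Y'_\psi$ | $Y'_\psi$ |
|---|---|---|---|
| $p\notin Q$ | $N$ | $N$ | $N$ |
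| $p\in Q\cap W_\psi$ | $N(p,\psi(p))$ | $N(p,\psi(p))$ | $N$ |
| $p\in Q\setminus W_\psi$ | $N(p,\psi(p))$ | $L$ | $L$ |

The pair $(p,\psi(p))$ is high in the second row and, by Step 1, low in the third. So Lemma 2.3 applies to the last two inclusions.

For the first inclusion, let $\Gamma\subset Y_\psi$ be compact. Put $u(x,p)=f_p(x)-\psi(p)$, which is concave in $p\in Q$. There is $\delta>0$ with $u\leqslant-2\delta$ on $\Gamma\cap(N\times Q)$. By concavity and a partition of unity, there is a continuous map $\pi:N\to Q$ with
$$u(x,\pi(x))>\max_Qu(x,\cdot)-\delta .$$
The homotopy $(x,p)\mapsto(x,p+\tau(p-\pi(x)))$, $\tau\geqslant0$, preserves $Y''_\psi$, because $Q$ is convex.

On the compact set $\Gamma\setminus Y''_\psi$ we have $p\in Q$ and $\max_Qu(x,\cdot)\geqslant0$. Hence $u(x,\pi(x))>u(x,p)$ there, and $\|p-\pi(x)\|$ is bounded away from zero. By concavity, $u$ stays negative along the homotopy until the second coordinate leaves $Q$. This happens within a bounded time. Thus $\Gamma$ is moved inside $Y_\psi$ into $Y''_\psi$, and $H_*(Y_\psi,Y''_\psi)=0$.

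All four sets in (3.2) increase with $\psi$. For $\psi_1\leqslant\psi_2$, the five lemma gives $H_*(Y''_{\psi_2},Y''_{\psi_1})\cong H_*(Y'_{\psi_2},Y'_{\psi_1})$. By excision, these are the homologies of the product pairs $(N_{\psi_2},N_{\psi_1})\times(W,W\setminus Q)$ and $(N,L)\times(W_{\psi_2},W_{\psi_1})$. Therefore
$$H_j(N_{\psi_2},N_{\psi_1})\cong H_{j+m}\big((N,L)\times(W_{\psi_2},W_{\psi_1})\big).\tag{3.3}$$
This holds with integer or field coefficients. It commutes with the inclusions obtained by increasing $\psi_1$ and $\psi_2$.

*Step 3. Choice of $W$, $\psi_1$ and $\psi_2$.* Since $0$ is firm, there is $s\in(0,\beta)$ such that
$$f(x)\geqslant-\tfrac r2\|x\|\qquad\text{for }x\in K,\ \|x\|\leqslant s/r.\tag{3.4}$$
Put $|x|_W=\max_{p\in Q}\langle p,x\rangle$, so that $0\leqslant|x|_W\leqslant r\|x\|$. For $\varepsilon>0$ let
$$O(\varepsilon,W)=\{x\in N:|x|_W<s,\ f(x)+|x|_W<\varepsilon\}.$$
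This set is open in $N$ and contains $0$. It decreases when $\varepsilon$ decreases or $W$ increases.

We claim that for every $\delta>0$, some $O(\varepsilon,W)$ lies in the ball $\|x\|<\delta$. Otherwise, take increasing finite dimensional subspaces $W_j$ with dense union in $X^*$, and points $x_j\in O(1/j,W_j)$ with $\|x_j\|\geqslant\delta$. We may assume that $x_j\rightharpoonup x$ in the patch. Each seminorm $|\cdot|_{W_i}$ is weakly continuous, so
$$r\|x\|=\sup_i|x|_{W_i}\leqslant\liminf_j|x_j|_{W_j}\leqslant s .$$
By (3.4), it follows that $\limsup f(x_j)\leqslant-r\|x\|\leqslant f(x)$. Lemma 2.1(2) gives $x_j\to x$, and so $f(x)\leqslant-r\|x\|$. Now (3.4) forces $x=0$, which contradicts $\|x_j\|\geqslant\delta$.

By the claim, there are $\varepsilon_1\leqslant s/2$ and $W'$ such that $f>-s/2$ on $O(\varepsilon_1,W')$. For small $\delta$, the convex set $V=\{x\in K:\|x\|<\delta\}$ lies in $O(\varepsilon_1,W)$ for *every* $W$, since $|x|_W\leqslant r\|x\|$. Apply the claim again to obtain $\varepsilon_0\leqslant\varepsilon_1$ and $W\supset W'$ with
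$$0\in O(\varepsilon_0,W)\subset V\subset O(\varepsilon_1,W).\tag{3.5}$$

Fix this $W$. For $\varepsilon\in\{\varepsilon_0,\varepsilon_1\}$ take
$$\psi_1(p)=\varepsilon-s+s\|p\|/r,\qquad\psi_2(p)=\varepsilon .$$
Maximizing over $p\in Q$, we find
$$N_{\psi_1}=\{x\in N:f(x)+\max\{s,|x|_W\}<\varepsilon\},\qquad N_{\psi_2}=\{x\in N:f(x)+|x|_W<\varepsilon\}.$$
On $O(\varepsilon,W)$ we have $f+s>\varepsilon$. Hence $N_{\psi_2}$ is the disjoint union of the open sets $N_{\psi_1}$ and $O(\varepsilon,W)$. Write $\Pi_\varepsilon$ for the pair $(W_{\psi_2},W_{\psi_1})$. Then (3.3) becomes
$$H_j(O(\varepsilon,W))\cong H_{j+m}\big((N,L)\times\Pi_\varepsilon\big),\tag{3.6}$$
compatibly with the passage from $\varepsilon_0$ to $\varepsilon_1$.

*Step 4. Conclusion.* Let $\mathbb F$ be a field. By (3.5), the inclusion $O(\varepsilon_0,W)\subset O(\varepsilon_1,W)$ induces a map of rank exactly one on total homology. By (3.6) and the Künneth formula, this map is the tensor product of the identity of $H_*(N,L;\mathbb F)$ with the map $H_*(\Pi_{\varepsilon_0};\mathbb F)\to H_*(\Pi_{\varepsilon_1};\mathbb F)$. Ranks multiply under tensor products. Therefore
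$$\dim H_*(N,L;\mathbb F)=1\qquad\text{for every field }\mathbb F.\tag{3.7}$$

With integer coefficients, (3.6) for $j=0$ shows that $H_m((N,L)\times\Pi_{\varepsilon_0})$ maps onto $\mathbb Z$. By the Künneth formula, this group contains $\bigoplus_kM_k\otimes H_{m-k}(\Pi_{\varepsilon_0})$ with torsion quotient. So some $M_k$ has a non-zero homomorphism to $\mathbb Z$. Thus $M\cong\mathbb Z\oplus M'$, with $\mathbb Z$ in degree $k$. By (3.7) and the universal coefficient theorem, $M'\otimes\mathbb Q=0$ and $\operatorname{Tor}(M',\mathbb Z/\ell)=0$ for every prime $\ell$. Hence $M'=0$. □

REMARK 3.1. Step 2 is inspired by the behavior of simple sheaves under contact transformations in Kashiwara and Schapira (1990). See Vichery (2013) for the connection of that theory with subdifferentials. That theory is finite dimensional, and none of its results is used here.

We can now prove the main result.

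THEOREM 3.2. *Let Assumption S hold. There is a dense $G_\delta$ set $\mathcal G\subset X^*$ such that, for $p\in\mathcal G$, every isolated firm solution of $(\mathrm{VI})_p$ is nondegenerate. If Assumption R also holds, then every isolated solution of $(\mathrm{VI})_p$ with $p\in\mathcal G$ is nondegenerate.*

*Proof.* Let $(D_i)$ be a countable base of relatively open subsets of $K$. Let $E_i$ be the set of $p$ for which $S(p)\cap D_i$ has at most one point. The boundary of the closed set $\overline{E_i}$ is closed and nowhere dense. Let $\mathcal G$ be the complement of the union of these boundaries. It is a dense $G_\delta$ set, by Baire's theorem.

Let $p\in\mathcal G$, and let $z$ be an isolated firm solution. Choose $i$ with $S(p)\cap D_i=\{z\}$. Then $p\in E_i$, so $p$ is an interior point of $\overline{E_i}$. Every element of $E_i$ is simple in $D_i$, and Theorem 3.1 applies. □

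The next two examples show that both assumptions are needed in the last assertion.

EXAMPLE 3.1. Let $K=\mathbb R^2$ and $f=\varrho\cos3\theta$ in polar coordinates. Away from the origin $\|\nabla f\|\geqslant1$, and $\nabla f$ takes every direction. Hence $S(p)=\{0\}$ for all $\|p\|<1$. For such $p$, the set $\{f_p\leqslant0\}$ consists of three sectors meeting only at $0$, so $C_1(f_p,0)\cong\mathbb Z^2$. Here Assumption S holds and Assumption R fails.

EXAMPLE 3.2. Let $K=\ell^2$ and $f(x)=-\|x\|^2$. Each $f_p$ has exactly one critical point. All its critical groups vanish, because the unit sphere is contractible. Here Assumption R holds and Assumption S fails.

## 4. Invariant Monotonicity and the Index

In this section we show that strict invariant monotonicity removes the exceptional set of Theorem 3.2. The terminology is that of Jabarootian and Zafarani (2006).

DEFINITION 4.1. Let $\eta:K\times K\to X$.

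(1) The map $\eta$ is *skew* if $\eta(x,y)=-\eta(y,x)$ for all $x,y\in K$.

(2) The set $K$ is *invex* if $y+\lambda\eta(x,y)\in K$ whenever $x,y\in K$ and $0\leqslant\lambda\leqslant1$.

(3) The map $\partial^cf$ is *strictly invariant monotone* if $\langle v,\eta(x,y)\rangle+\langle u,\eta(y,x)\rangle<0$ whenever $x\neq y$ in $K$, $u\in\partial^cf(x)$ and $v\in\partial^cf(y)$.

THEOREM 4.1. *Suppose that $X$ is finite dimensional, or that $f$ is $C^1$ and satisfies Assumption S. Let $K$ be invex and $\partial^cf$ strictly invariant monotone with respect to a skew map $\eta$. Then there is an integer $k\geqslant0$ such that:*

(1) *for every $p$, problem $(\mathrm{VI})_p$ has at most one solution, and any solution is nondegenerate of index $k$;*

(2) *the set of $p$ for which $(\mathrm{VI})_p$ is solvable is open;*

(3) *$k=0$ if and only if some $f_p$ has a local minimum on $K$, and this holds if and only if $f$ is strictly convex on $K$.*

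*Proof.* Suppose that $x\ne y$ belong to $S(p)$. By invexity there are $u\in\partial^cf(x)$ and $v\in\partial^cf(y)$ with
$$\langle u-p,\eta(y,x)\rangle\geqslant0,\qquad\langle v-p,\eta(x,y)\rangle\geqslant0 .$$
When we add these inequalities, $p$ cancels by skewness. This contradicts strict invariant monotonicity, so solutions are unique.

The set $G=\{(x,p):x\in S(p)\}$ is connected. Indeed, $\partial^cf$ is norm upper semicontinuous with compact convex values, so its graph over $K$ is connected. Moreover, each section $\{p:x\in S(p)\}$ is convex and contains $\partial^cf(x)$. By Lemmas 3.1(4) and 2.2(2), the isomorphism type of $C_*(f_p,x)$ is locally constant on $G$. It is therefore constant.

There is at least one firm solution. This is clear if $f$ is $C^1$. In finite dimensions, minimize $f+\lambda|\cdot-x_0|^2$ over a patch centered at $x_0$, where $|\cdot|$ is Euclidean. For large $\lambda$, a minimizer $z$ is interior to the ball, and it is a firm solution for $p=-2\lambda(z-x_0)$. Theorem 3.1 now gives (1). Since the critical groups are non-zero, Lemmas 3.1(4) and 2.2(2) give (2).

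A local minimizer of $f_p$ is a solution. By uniqueness it is a strict local minimizer, so its index is zero. Conversely, let $z\in S(p)$ fail to be a local minimizer. Join it by a short segment to a point $y$ with $f_p(y)<f_p(z)$. The retraction in the proof of Lemma 2.2, applied to the neighborhood of Lemma 3.1, turns this segment into a path from $z$ to $y$ in $\{f_p\leqslant f_p(z)\}$. Hence $C_0(f_p,z)=0$.

Thus, if $k=0$, every $x\in K$ is a strict local minimizer of $f_p$ for $p\in\partial^cf(x)$. Then $f$ minus an affine function cannot attain its maximum over a segment at an interior point. So $f$ is strictly convex. Finally, if $f$ is convex, each $x$ minimizes $f_p$ for $p\in\partial^cf(x)$. □

REMARK 4.1. Every index occurs. For example, take $f(x)=|x_1|^2-|x_2|^2$ on $\mathbb R^l\times\mathbb R^k$ and $\eta(x,y)=(x_1-y_1,y_2-x_2)$. Theorem 4.1 needs neither Assumption C of Jabarootian and Zafarani (2006) nor continuity or affinity of $\eta$. For $C^1$ functions on open sets in finite dimensions, the convexity criterion in (3) is due to Ball (1980). In the same setting, Guerra and Tione (2025) used the constancy of critical groups and identified them at points with an invertible Hessian.

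## 5. Applications

We now turn homological multiplicities into numbers of distinct solutions. The conclusions hold on open dense sets of perturbations. In this section $\mathbb F$ is a field and $n$ is a positive integer.

LEMMA 5.1. *Let Assumptions S and R hold. Let $D$ be relatively open in $K$, and let $P\subset X^*$ be non-empty and open. Suppose that*
$$E=\{p\in P:S(p)\cap D\text{ has fewer than }n\text{ points}\}$$
*is dense in $P$. Then there is $p\in E$ with $\sum_{z\in S(p)\cap D}\dim C_*(f_p,z;\mathbb F)<n$.*

*Proof.* Choose $p\in E$ with the largest possible number of essential solutions $z_1,\dots,z_l$ in $D$. Take disjoint neighborhoods $N_i\subset D$ of these points as in Lemma 3.1. For $p'\in E$ close to $p$, each $N_i$ contains an essential solution of $(\mathrm{VI})_{p'}$, by Lemmas 3.1(4) and 2.2(2). By the maximality of $l$, it contains exactly one. Thus $p'$ is simple in the relative interior of each $N_i$. By Theorem 3.1, every $z_i$ is nondegenerate, so the sum equals $l<n$. □

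THEOREM 5.1. *Let Assumptions S and R hold. Let $z$ be an isolated solution of $(\mathrm{VI})_{p_0}$ with $\dim C_*(f_{p_0},z;\mathbb F)\geqslant n$, and let $D$ be a neighborhood of $z$ in $K$. Then $(\mathrm{VI})_p$ has at least $n$ distinct solutions in $D$, for all $p$ in an open dense subset of some ball about $p_0$.*

*Proof.* Assume (3.1) and take $N\subset D$ from Lemma 3.1. If $\|p\|<r$ and $S(p)\cap N$ is finite, Lemmas 3.1(4) and 2.2(1) give
$$\sum_{x\in S(p)\cap N}\dim C_*(f_p,x;\mathbb F)\geqslant n .$$
Apply Lemma 5.1 to the relative interior of $N$. It shows that the set of $p$ with fewer than $n$ solutions in $N$ is not dense in any non-empty open subset of the ball $\|p\|<r$. □

We say that $f_p$ satisfies the Palais–Smale condition if every sequence in $K$ along which $f_p$ is bounded and $m_p\to0$ has a convergent subsequence.

THEOREM 5.2. *Let $K$ be closed, let Assumptions S and R hold, and let $P\subset X^*$ be open. Suppose that, for each $p\in P$, the function $f_p$ satisfies the Palais–Smale condition and there are real numbers $a<b$ with*
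$$\dim H_*(K(p,b),K(p,a);\mathbb F)\geqslant n .$$
*Then $(\mathrm{VI})_p$ has at least $n$ distinct solutions for all $p$ in an open dense subset of $P$.*

*Proof.* The set $K$ is admissible on every interval, with $h=-1$. Let $p\in P$ have finitely many solutions. Since homology classes have compact supports, we may lower $a$ and $b$ slightly so that they avoid $f_p(S(p))$ and the displayed inequality persists. Lemma 2.2(1) then gives $\sum_{z\in S(p)}\dim C_*(f_p,z;\mathbb F)\geqslant n$. Conclude by Lemma 5.1 with $D=K$, as before. □

COROLLARY 5.1. *Let $K$ be closed and let Assumption R hold. Suppose that the implication in Assumption S holds for all sequences in $K$, and that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ in $K$. If the set $Z$ of minimizers of $f$ on $K$ is a compact topological manifold, then $(\mathrm{VI})_p$ has at least $\dim H_*(Z;\mathbb F)$ solutions for all $p$ in an open dense subset of some ball about $0$.*

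*Proof.* The proof of Lemma 2.1 now applies to all bounded sequences in $K$. Hence $f$ is weakly sequentially lower semicontinuous, and every $f_p$ is bounded below and satisfies the Palais–Smale condition. Also, every minimizing sequence of $f$ has a subsequence converging to a point of $Z$.

Let $c=\min_Kf$. A compact manifold is a neighborhood retract, so $Z$ is a retract of $K(0,c+2\varepsilon)$ for some $\varepsilon>0$. For small $p$, coercivity gives
$$Z\subset K(p,c+\varepsilon)\subset K(0,c+2\varepsilon).$$
Thus $Z$ is a retract of $K(p,c+\varepsilon)$. Apply Theorem 5.2 with $b=c+\varepsilon$ and $a<\inf_Kf_p$. □

For instance, a $d$-dimensional torus of minimizers yields $2^d$ solutions, whereas its Lusternik–Schnirelmann category is $d+1$.

COROLLARY 5.2. *Let $\Omega\subset\mathbb R^d$ be bounded and open, let $1<q<\infty$, and let $X=W^{1,q}_0(\Omega)$. Let $g$ be a Carathéodory function with $|g(x,t)|\leqslant C(1+|t|^{\nu-1})$, where $1<\nu<\infty$, and $\nu<dq/(d-q)$ if $q<d$. Then, for a residual set of $p\in X^*$, every weak solution of*
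$$-\operatorname{div}(|\nabla u|^{q-2}\nabla u)=g(x,u)+p\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$
*which is isolated in $X$ is nondegenerate. Moreover, for any forcing term $p_0$, the conclusion of Theorem 5.1 holds at every isolated solution whose critical groups have total dimension at least $n$. The same statements hold for the corresponding variational inequality on any non-empty closed convex subset of $X$.*

*Proof.* The functional
$$f(u)=\frac1q\int_\Omega|\nabla u|^q\,dx-\int_\Omega\int_0^{u(x)}g(x,t)\,dt\,dx$$
is $C^1$. Its derivative is the sum of an operator of class $(S)_+$ and a completely continuous operator; see Motreanu et al. (2014). So Assumptions S and R hold on every closed convex set, and Theorems 3.2 and 5.1 apply. □

REMARK 5.1. Theorem 5.1 gives homological multiplicity the meaning that it has in the theory of Marino and Prodi (1975). In comparison with Cingolani and Vannella (2007), Corollary 5.2 allows every $q>1$, non-differentiable nonlinearities and obstacle constraints. Only the forcing term is perturbed. Since $C_c^\infty(\Omega)$ is dense in $X^*$, the open dense sets of Theorems 5.1 and 5.2 contain smooth forcing terms.

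## References

1. Asselle, L., Cingolani, S. and Starostka, M. (2025), Morse homology for a class of elliptic partial differential equations, arXiv:2504.19721.
2. Ball, J.M. (1980), Strict convexity, strong ellipticity, and regularity in the calculus of variations, *Mathematical Proceedings of the Cambridge Philosophical Society* 87, 501–513.
3. Browder, F.E. (1983), Fixed point theory and nonlinear problems, *Bulletin of the American Mathematical Society* 9, 1–39.
4. Chang, K.C. (1993), *Infinite Dimensional Morse Theory and Multiple Solution Problems*, Birkhäuser, Boston.
5. Cingolani, S. and Degiovanni, M. (2009), On the Poincaré–Hopf theorem for functionals defined on Banach spaces, *Advanced Nonlinear Studies* 9, 679–699.
6. Cingolani, S. and Vannella, G. (2003), Critical groups computations on a class of Sobolev Banach spaces via Morse index, *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire* 20, 271–292.
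7. Cingolani, S. and Vannella, G. (2007), Marino–Prodi perturbation type results and Morse indices of minimax critical points for a class of functionals in Banach spaces, *Annali di Matematica Pura ed Applicata* 186, 157–185.
8. Cingolani, S., Vannella, G. and Visetti, D. (2015), Multiplicity and nondegeneracy of positive solutions to quasilinear equations on compact Riemannian manifolds, *Communications in Contemporary Mathematics* 17, 1450029.
9. Clarke, F.H. (1983), *Optimization and Nonsmooth Analysis*, Wiley, New York.
10. Corvellec, J.-N. and Hantoute, A. (2002), Homotopical stability of isolated critical points of continuous functionals, *Set-Valued Analysis* 10, 143–164.
11. Drusvyatskiy, D., Ioffe, A.D. and Lewis, A.S. (2016), Generic minimizing behavior in semialgebraic optimization, *SIAM Journal on Optimization* 26, 513–534.
12. Gromoll, D. and Meyer, W. (1969), On differentiable functions with isolated critical points, *Topology* 8, 361–369.
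13. Guerra, A. and Tione, R. (2025), Constancy of the index for gradient mappings, arXiv:2506.03906.
14. Jabarootian, T. and Zafarani, J. (2006), Generalized invariant monotonicity and invexity of non-differentiable functions, *Journal of Global Optimization* 36, 537–564.
15. Kashiwara, M. and Schapira, P. (1990), *Sheaves on Manifolds*, Springer, Berlin.
16. Marino, A. and Prodi, G. (1975), Metodi perturbativi nella teoria di Morse, *Bollettino dell'Unione Matematica Italiana* (4) 11, Suppl. fasc. 3, 1–32.
17. Motreanu, D., Motreanu, V.V. and Papageorgiou, N. (2014), *Topological and Variational Methods with Applications to Nonlinear Boundary Value Problems*, Springer, New York.
18. Smale, S. (1965), An infinite dimensional version of Sard's theorem, *American Journal of Mathematics* 87, 861–866.
19. Vichery, N. (2013), Homological differential calculus, arXiv:1310.4845.
20. Weiss, M. (2005), What does the classifying space of a category classify?, *Homology, Homotopy and Applications* 7, 185–195.
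21. Yang, X.M., Yang, X.Q. and Teo, K.L. (2003), Generalized invexity and generalized invariant monotonicity, *Journal of Optimization Theory and Applications* 117, 607–625.
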